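# Sharp Regret Constants for Thompson Sampling in Unknown Linear Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that must learn the drift matrices of a linear diffusion while paying a quadratic cost incurs regret. For Thompson sampling with $p$ states and $q$ inputs, the existing guarantee is of order $(p+q)p\sqrt T\log T$ and presupposes a stabilizing feedback. To our knowledge, the leading constant of the best achievable regret has not been identified, in either continuous or discrete time.

We determine this constant for every stabilizable linear diffusion and show that a Thompson sampling policy attains it. Let $P$ be the Riccati solution, $\Gamma$ the stationary covariance of the optimally controlled state, $\Sigma_W$ the noise covariance, and $\mathcal H=q\sqrt{\operatorname{tr}(P\Gamma P\Sigma_W)}$. The local minimax regret is $(2+o(1))\mathcal H\sqrt T$. The optimal policy knows the horizon, but needs neither a stabilizing feedback nor a bound on the parameters. Without the horizon, its regret is $(2\sqrt2+o(1))\mathcal H\sqrt T$. Some loss is unavoidable here, since no horizon-free policy has a local minimax constant below $3/\sqrt2$.

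## 1. Introduction

Many decision problems, from insulin delivery to flight control, require regulating a continuous-time system whose dynamics are not known in advance. The standard model is a linear stochastic differential equation with a quadratic cost, and its optimal policy is a linear feedback. Under such a feedback the action is a function of the state, so the data cannot separate their effects. The controller must therefore deviate from the policy it believes best, and it pays for each deviation.

Thompson sampling (TS) creates these deviations by acting on random draws from a posterior. Faradonbeh, Shirani, and Bayati (2022), hereafter FSB, gave the first analysis of TS in this model. Their main theorem bounds the regret by a multiple of $(p+q)p\sqrt T\log T$, and they leave minimax lower bounds as an open problem. We replace the upper bound by an asymptotic equality and prove a lower bound with the same constant.

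Subsection 1.1 gives an example, and Subsection 1.2 summarizes the results. Section 2 reviews earlier work, and Section 3 formulates the problem. Sections 4, 5, and 6 treat stabilization, the regret of TS, and the lower bounds. Section 7 concludes. Auxiliary lemmas are stated and proved in the appendices.

### 1.1. An Illustrative Example: A Noisy Integrator

Consider $dx_t=(ax_t+bu_t)dt+dW_t$ with cost $x^2+u^2$, near $(a,b)=(0,1)$. The optimal feedback is $u=-x$, and the stationary variance is $1/2$. All systems $(h,1+h)$ behave identically under this feedback, although their optimal gains are approximately $-1-h$.

Heuristically, probing with total energy $\omega$ costs $\omega$ and determines $h$ with variance $1/\omega$. The remaining error costs $T/(2\omega)$, so the best total is $\sqrt{2T}$. This argument ignores the information a controller gains merely by revising its gain, as well as the risk of instability. Nevertheless, our theorems show that $\sqrt{2T}$ is the correct local minimax value. If $T$ is unknown, the value is at least $1.5\sqrt T$, and TS pays $2\sqrt T$.

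### 1.2. Main Results and Contributions

The table lists the coefficient of $\mathcal H\sqrt T$ in the expected regret.

| | Horizon known | Horizon unknown |
|---|---|---|
| TS, exact value (Theorem 2) | $2$ | $2\sqrt2$ |
| Any policy, local minimax lower bound (Theorem 3) | $2$ | $3/\sqrt2$ |

Compared with Theorem 2 of FSB, the logarithm disappears, the dimension factor falls from $(p+q)p$ to $q\sqrt p$, and no initial stabilizer is required. With a known horizon, the leading term cannot be improved further. Three ingredients lead to these results.

1. A switching rule controls every moment of the state for every stabilizable system, and eventually stops interfering with learning (Theorem 1).
2. The posterior precision of the input matrix obeys an approximately deterministic recursion (Lemmas 4 and 5). It shows that TS finds the correct shape and scale of exploration without being told $\mathcal H$.
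3. We split the regret into an information term and the error of the *average gain actually played*. A van Trees inequality along data-dependent directions bounds the product of the two (Lemma 7).

Our policy differs from that of FSB. It resamples once per unit of time, resets its belief about the open-loop matrix between episodes, and adds the switching rule with a small dither. When the horizon is known, it also rescales the posterior covariance. The results are asymptotic, and the time needed to reach the asymptotic regime may be long.

## 2. Relevant Literature

In continuous time, Duncan et al. (1999) attain the optimal average cost using diminishing excitation. Square-root regret up to logarithmic factors, given a stabilizer, is obtained by FSB, Faradonbeh and Faradonbeh (2023), and Zhou et al. (2025). Hafshejani and Faradonbeh (2026) dispense with the stabilizer for controllable systems, at the price of a small failure probability.

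More is known in discrete time. Simchowitz and Foster (2020) identify the rate $q\sqrt{pT}$ up to logarithmic and system-dependent factors. Ziemann and Sandberg (2025) sharpen the lower bound through the van Trees inequality. Both perturb the system in directions that preserve the closed loop, an idea related to Polderman (1986) that we also use. Wang and Janson (2021) compute exact asymptotics for a particular certainty-equivalence scheme, and Wang and Janson (2022) obtain regret of order $\sqrt T$ in probability. Liu (2026a,b) classifies minimax rates for structured families, in the second paper without a supplied stabilizer. For TS, Abeille and Lazaric (2018) and Kargin et al. (2022) obtain $\widetilde O(\sqrt T)$ regret by frequent resampling, which we adopt. None of these works gives matching leading constants.

The closest results on constants concern simplified problems. Colin et al. (2022) find, in an approximate model of the regret, that a known horizon favors exploring immediately. Gradina (2026) proves a sharp local minimax constant for a scalar repeated-decision model without state dynamics, and shows that tapered probing loses a factor $\sqrt2$. Our temperature schedule and the ratio in the first row of the table are the counterparts of these findings. In Gradina's model, only injected probes carry information, by assumption. In ours, predictable changes of the gain are informative too, and the lower bounds must account for them.

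Our switching rule searches a dense set of gains, following Mårtensson (1985) and Fu and Barmish (1986). Fallback rules with thresholds or hysteresis appear in Wang and Janson (2021) and Jedra and Proutiere (2022), where a stabilizer is known.

## 3. Problem Statement

### 3.1. Preliminaries and Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\underline\lambda$ for the smallest eigenvalue. The drift parameter is $\theta=[A,B]\in\mathbb R^{p\times(p+q)}$. Any matrix of this size is split in the same way, $E=[E_A,E_B]$.

The set $\mathcal S$ of stabilizable parameters is open. We fix an arbitrary compact set $\Theta\subset\mathcal S$, which the algorithms do not know. The letter $C$ denotes positive constants that may change between occurrences. They depend only on $\Theta$, the cost and noise matrices, and the initial state. All $o(1)$ terms are uniform over $\Theta$.

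We use a moment version of the stochastic domination notation of random matrix theory. For random matrices indexed by a time $n$, we write $X_n\prec a_n$, or $X_n=O_\prec(a_n)$, if
$$(\mathbb E|X_n|^d)^{1/d}\le C_{d,\epsilon}\,n^\epsilon a_n\qquad\text{for all } d\ge1,\ \epsilon>0.$$
In such bounds, times below $1$ are read as $1$. The relation respects sums, products, and time integrals. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_dn^{-d}$ for every $d$.

If $X_n\prec a_n$, then $|X_n|\le n^\epsilon a_n$ w.o.p. Conversely, suppose $X_n\prec n^C$, $|X_n|\le Y_n$ w.o.p., and $Y_n\prec n^b$ for some real $b$. Then $X_n\prec n^b$ by the Cauchy–Schwarz inequality. We use these two facts without comment.

### 3.2. The Control Problem and Its Hardness Constant

Starting from a fixed $x_0$, the state evolves as
$$dx_t=(Ax_t+Bu_t)\,dt+dW_t=\theta z_t\,dt+dW_t,\qquad z_t=[x_t^\top,u_t^\top]^\top. \tag{1}$$
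The Wiener process has covariance $\Sigma_W$, and the running cost is $x^\top Q_xx+u^\top Q_uu$. These three matrices are positive definite and known. For $\Sigma_W$ this is harmless, since the quadratic variation of $x$ on any initial interval reveals it.

A policy $\pi$ is a progressively measurable function of the observed path and an independent random seed. We require that (1) have a weak solution with $\int_0^t|u_s|^2ds<\infty$ almost surely, for each parameter and time under consideration.

For $\theta\in\mathcal S$, define the positive definite matrices $P,\Gamma$ and the matrices $K,D$ by
$$\begin{gathered}A^\top P+PA-PBQ_u^{-1}B^\top P+Q_x=0,\qquad K=-Q_u^{-1}B^\top P,\\ D=A+BK,\qquad D\Gamma+\Gamma D^\top+\Sigma_W=0.\end{gathered} \tag{2}$$
We write $K(\theta)$, and so on, when the parameter needs to be shown. The hardness constant is
$$\mathcal H(\theta)=q\sqrt{c},\qquad c=c(\theta)=\operatorname{tr}(P\Gamma P\Sigma_W)>0. \tag{3}$$
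Since (2) implies $\operatorname{tr}(Q_x\Gamma)\le\operatorname{tr}(P\Sigma_W)$, we have
$$\mathcal H\le q\sqrt p\;\|\Sigma_W\|\,\|P\|^{3/2}\,\underline\lambda(Q_x)^{-1/2}.$$

Let $x^*$ solve (1) under $u=Kx$, with the same noise and initial state. As in FSB, $\operatorname{Regret}(T)$ is the cost of the policy on $[0,T]$ minus the cost along this optimal trajectory. Its expectation is $\mathcal R_T(\pi,\theta)$.

The substitutions $x\mapsto\Sigma_W^{-1/2}x$ and $u\mapsto Q_u^{1/2}u$ change neither the regret nor $\mathcal H$. **From now on, $\Sigma_W=I$ and $Q_u=I$.** With $L_t=\int_0^t|u_s-Kx_s|^2ds$, Lemma 10 gives
$$\operatorname{Regret}(T)=L_T+2\int_0^T(x_t-x_t^*)^\top P\,dW_t-x_T^\top Px_T+x_T^{*\top}Px_T^*. \tag{4}$$

## 4. Stabilizing without an Initial Feedback

A Gaussian draw can yield an arbitrarily destabilizing gain. To bound the expected regret, we need to control the state even on rare events. Algorithm 1 does so for any learning rule.

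Call $[n,n+1)$ *slot* $n$. Let $\ell_n=\log(n+3)$ and $\sigma_n=(n+1)^{-3/10}$, and let $w_n$ be independent standard Gaussian vectors in $\mathbb R^q$. At time $n$, the learning rule proposes a gain $\widetilde K_n$, using the past and its own independent randomness.

Enumerate the rational $q\times p$ matrices as $F^{(0)},F^{(1)},\dots$. If $j$ is an odd multiple of $2^i$, set $F_j=F^{(i)}$ when $|F^{(i)}|\le\log j$, and $F_j=0$ otherwise. A *run* is a maximal string of consecutive recovery slots, defined below, that use the same index $j$.

> **Algorithm 1: Stabilization by switching.** Set $j=1$. For $n=0,1,\dots$:
>
> 1. If slot $n-1$ belongs to a run that began at time $s$, increase $j$ by one if
> $$|x_n|>j\big(e^{-(n-s)/j}|x_s|+\sqrt{\ell_n}\big). \tag{5}$$
> 2. Declare $n$ a *recovery slot* if $|x_n|>\ell_n^3$, or if $n-1$ was a recovery slot and $|x_n|>\ell_n^2$. In this case, set $K_n=F_j$.
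> 3. Otherwise, declare $n$ *regular*. Set $K_n=\widetilde K_n$ if $|\widetilde K_n|\le\sqrt{\ell_n}$, and $K_n=0$ if not.
> 4. Apply $u_t=K_nx_t+\sigma_nw_n$ throughout the slot.

**Theorem 1 (Stabilization Guarantee).** *The following hold uniformly over $\theta\in\Theta$ and over all learning rules.*

*(i) $\sup_{t\le n}|z_t|\prec1$ and $K_n\prec1$.*

*(ii) For integers $h$ with $n/\ell_n\le h\le2n$, we have $\big(I+\int_n^{n+h}z_tz_t^\top dt\big)^{-1}\prec n^{-2/5}$.*

*(iii) There is $\epsilon_0>0$ for which the following implication holds w.o.p.: if $|\widetilde K_m-K|\le\epsilon_0$ for all $m\in[n/4,n]$, then $K_n=\widetilde K_n$.*

The dither has expected energy of order $T^{2/5}$, so it does not affect the leading term of the regret. It only provides the crude estimate (ii), from which the analysis of TS starts.

### 4.1. Proof of Theorem 1

Lemma 1 provides a random variable $Z\ge1$ with $\mathbb P(Z>y)\le Ce^{-y^2/C}$ such that, on every slot,
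$$\sup_{m\le t\le m+1}|x_t|\le e^{C(1+|K_m|)}\big(|x_m|+Z\sqrt{\ell_m}\big). \tag{6}$$
If the gains in slots $s,\dots,m-1$ are bounded and share a quadratic Lyapunov function, it also gives
$$|x_m|\le Ce^{-(m-s)/C}|x_s|+CZ\sqrt{\ell_m}. \tag{7}$$

First, we bound the index $j$. Each $\theta\in\Theta$ is stabilized by some $F^{(i)}$, with a Lyapunov function that remains valid near $\theta$. By compactness, finitely many $i$ suffice, with uniform constants. For such an $i$, we have $F_j=F^{(i)}$ at all odd multiples $j\ge C$ of $2^i$. If in addition $j\ge CZ$, then (7) rules out (5). Hence the index never exceeds $J=CZ$.

Next, fix $n$ and consider the closed slots $[m,m+1]$ with $m\le n$. By (6), a suitable $b_0=CZe^{C\sqrt{\ell_n}}$ bounds $|x_0|+Z\sqrt{\ell_n}$ and the state on all regular slots. Let $b_j$ be the maximum of $b_0$ and of $|x_t|$ over recovery slots with index at most $j$.

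A run with index $j$ starts at time $0$, after a regular slot, or after a slot with index $j-1$. So it starts from $|x_s|\le b_{j-1}$. Each of its slots $m$ has $|x_m|\le2jb_{j-1}$, because (5) has not occurred. Thus (6) gives $b_j\le(2j)^Cb_{j-1}$, and
$$\sup_{t\le n+1}|x_t|\le\exp\big(CZ\log(2Z)+C\sqrt{\ell_n}\big). \tag{8}$$
Also, $|K_n|\le\sqrt{\ell_n}+\log J$ and $|w_n|\le Z\sqrt{\ell_n}$. The Gaussian tail of $Z$ now proves (i). Part (ii) is Lemma 2.

For (iii), take $n$ large and work on $\{Z\le\ell_n\}$, which holds w.o.p. There, $J\le C\ell_n$, and the right side of (8) is at most $\exp(C\ell_n^2)$. If slot $m\in[n/4,n]$ belongs to a run that began at $s<m$, then
$$\ell_m^2<|x_m|\le je^{-(m-s)/j}|x_s|+C\ell_n^{3/2}.$$
This forces $m-s\le C\ell_n^3$. A string of consecutive recovery slots contains at most $J$ runs, so at most $C\ell_n^4$ of its slots lie in $[n/4,n]$.

Choose $\epsilon_0$ so that $|K'-K|\le\epsilon_0$ implies $(A+BK')^\top P+P(A+BK')\preceq-Q_x/2$. Under the hypothesis of (iii), the proposals pass the norm check. Hence (7) applies along every string of regular slots in $[n/4,n]$.

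There is a regular slot $s\in[n/4,3n/4]$ with $|x_s|\le\ell_n^2$. Indeed, if $[n/4,n/2]$ contains a recovery slot, take the first regular slot after it. If not, take $s=\lfloor n/2\rfloor$ and use (7). From $s$ onward, induction with (7) gives $|x_m|\le C\ell_n^2\le\ell_m^3$ for $m\le n$. All these slots are therefore regular, and $K_n=\widetilde K_n$. ∎

## 5. Efficiency and Exact Regret Analysis

We now specify the learning rule. Episode $k$ is $[\tau_k,\tau_{k+1})$, where
$$\tau_0=0,\qquad h_k=\tau_{k+1}-\tau_k=\lceil(\tau_k+1)/\ell_{\tau_k}\rceil .$$
Thus $\tau_{k+1}/\tau_k\to1$ and $k=O(\log^2\tau_k)$. We write $\int_k$ for an integral over episode $k$.

During episode $k$, the belief about $\theta$ is Gaussian with mean $\mu_k$ and independent rows of covariance $V_k^{-1}$. Let $\widehat B_k$ be the last $q$ columns of $\mu_k$, and let $\Omega_k^{-1}$ be the lower right $q\times q$ block of $V_k^{-1}$. Starting from $\mu_0=0$ and $V_0=I$, update
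$$V_{k+1}=\begin{bmatrix}I&0\\0&\Omega_k\end{bmatrix}+\int_kz_tz_t^\top dt,\qquad \mu_{k+1}=\Big([0,\widehat B_k\Omega_k]+\int_kdx_t\,z_t^\top\Big)V_{k+1}^{-1}. \tag{9}$$
This is Bayes' rule for a prior that keeps the current marginal belief about $B$ and uses a fresh standard Gaussian for $A$. The reset is what makes $\Omega_k$ asymptotically deterministic.

> **Algorithm 2: Thompson sampling with temperatures $\gamma_k$.** For $k=0,1,\dots$:
>
> 1. At each integer $n\in[\tau_k,\tau_{k+1})$, draw $\widehat\theta_n=\mu_k+\sqrt{\gamma_k}\,\Xi_nV_k^{-1/2}$, where $\Xi_n$ is a fresh standard Gaussian matrix.
> 2. Run slot $n$ of Algorithm 1 with $\widetilde K_n=K(\widehat\theta_n)$, or with $\widetilde K_n=0$ if $\widehat\theta_n\notin\mathcal S$.
> 3. At the end of the episode, apply (9).

The *horizon-free* version uses $\gamma_k=1$. The *horizon-aware* version spends a total temperature budget of $T/2$ early on:
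$$\gamma_k=\min\Big\{\ell_{\tau_k},\ \frac{T/2-\Lambda_k}{h_k}\Big\},\qquad\text{where }\Lambda_k=\sum_{i<k}\gamma_ih_i. \tag{10}$$
Neither schedule depends on the system.

**Theorem 2 (Exact Regret and Estimation Rates).**

*(i) Uniformly over $\theta\in\Theta$, the horizon-aware version satisfies*
$$\mathcal R_T=(2+o(1))\,\mathcal H(\theta)\sqrt T.$$

*(ii) Uniformly over $\theta\in\Theta$, the horizon-free version satisfies*
$$\mathcal R_T=(2\sqrt2+o(1))\,\mathcal H(\theta)\sqrt T,\qquad \mathbb E|\widehat\theta_n-\theta|^2=(1+o(1))\,p\,(q+|K|^2)\sqrt{\frac{2}{cn}}.$$

*(iii) For each $\theta\in\mathcal S$, the horizon-free version almost surely satisfies*
$$\operatorname{Regret}(T)=O(\sqrt T\log\log T),\qquad|\mu_k-\theta|^2=O(\tau_k^{-1/2}\log\log\tau_k).$$

In both versions, half of the leading term pays for exploration and half for estimation error. Part (iii) shows that the factor $\log T$ in FSB is also reduced along individual trajectories.

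### 5.1. Proof of Theorem 2

We treat both versions together. For the analysis, let the horizon-aware version continue past $T$, and consider its episodes with $\tau_k\le3T$. For that version,
$$\Lambda_k=\min\{T/2,\Lambda_k^\infty\},\qquad\Lambda_k^\infty=\sum_{i<k}\ell_{\tau_i}h_i\sim\tau_k\log\tau_k.$$
So both schedules satisfy
$$0\le\gamma_k\le\ell_{\tau_k},\qquad\tau_k/6\le\Lambda_k\le\tau_k\ell_{\tau_k},\qquad\Lambda_{k+1}/\Lambda_k\to1. \tag{11}$$
These relations, and all estimates below, are uniform in $T$.

For $t$ in episode $k$, define
$$K_k^\circ=K-(\widehat B_k-B)^\top P,\qquad v_t=u_t-K_k^\circ x_t.$$
The gain $K_k^\circ$ is the first-order approximation of $K(\mu_k)$, and $v_t$ is the exploratory part of the action. Also let
$$M_k=(\widehat B_k-B)\Omega_k,\qquad\mathcal M_t=\int_0^tdW_s\,v_s^\top.$$
Summing Lemma 4 over the $O(\log^2\tau_k)$ earlier episodes gives
$$\int_0^{\tau_k}v_tv_t^\top dt=\Omega_k+O_\prec(\tau_k^{1/5}),\qquad M_k=\mathcal M_{\tau_k}+O_\prec(\tau_k^{1/10}), \tag{12}$$
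$$L_{\tau_k}=\operatorname{tr}\Omega_k+\sum_{i<k}h_i\big|\Gamma^{1/2}P(\widehat B_i-B)\big|^2+O_\prec(\tau_k^{2/5}). \tag{13}$$
Put $a_k=\sqrt{2c\Lambda_k}$. By Lemma 5, there are deterministic $\delta_k\to0$ such that
$$|\Omega_k/a_k-I|\le\delta_k\quad\text{w.o.p.} \tag{14}$$
Since $\Omega_k\succeq I$ and $\Omega_k\prec\tau_k$, the exceptional event is negligible in all expectations below.

We first compute the estimation error. For bounded deterministic matrices $\Pi,\Pi'$, the Itô isometry, (12), and (14) give
$$\mathbb E|\Pi\mathcal M_{\tau_k}\Pi'|^2=|\Pi|^2\,\mathbb E\int_0^{\tau_k}|\Pi'^\top v_t|^2dt=\big(|\Pi|^2|\Pi'|^2+o(1)\big)a_k.$$
By the same relations, $\widehat B_k-B=M_k\Omega_k^{-1}$ differs from $\mathcal M_{\tau_k}/a_k$ by $o(a_k^{-1/2})$ in $L^2$. Therefore,
$$\mathbb E|\Pi(\widehat B_k-B)\Pi'|^2=\big(|\Pi|^2|\Pi'|^2+o(1)\big)/a_k. \tag{15}$$

Take $\Pi=\Gamma^{1/2}P$ and $\Pi'=I_q$, so that $|\Pi|^2|\Pi'|^2=cq$. Then (13) yields
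$$\mathbb EL_{\tau_k}=(1+o(1))\,\mathcal H(\theta)\Big(\sqrt{2\Lambda_k}+\sum_{1\le i<k}\frac{h_i}{\sqrt{2\Lambda_i}}\Big). \tag{16}$$
Let $\tau_k$ be either endpoint of the episode containing $T$, so that $\tau_k\sim T$. In the horizon-free version, $\Lambda_i=\tau_i$, and each of the two terms in parentheses is asymptotic to $\sqrt{2T}$.

In the horizon-aware version, the first term equals $\sqrt T$ for large $T$. The second is asymptotic to $\sqrt T$, because
$$T^{-1/2}\le(2\Lambda_i)^{-1/2}\le T^{-1/2}+(2\Lambda_i^\infty)^{-1/2},\qquad\sum_{1\le i<k}h_i(\Lambda_i^\infty)^{-1/2}=O\big(\sqrt{T/\log T}\big).$$
Since $L_t$ is increasing, the same asymptotics hold for $\mathbb EL_T$. In (4), the stochastic integral has mean zero and the terminal terms are $O_\prec(1)$. This proves both formulas for the expected regret.

For the samples, Lemma 3 with $\gamma_k=1$ gives
$$\widehat\theta_n-\theta=\big(\widehat B_k-B+\Psi_n\Omega_k^{-1/2}\big)[-K,I]+O_\prec(n^{-2/5}),$$
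where $\Psi_n$ is standard Gaussian given the past. The two leading terms are uncorrelated. By (14) and (15), each has second moment $(1+o(1))\,p(q+|K|^2)/\sqrt{2cn}$. This completes (ii).

For (iii), the Borel–Cantelli lemma shows that (12)–(14) hold almost surely for all large $k$, with an extra factor $\tau_k^{1/100}$ in the $O_\prec$ terms. Each entry of $\mathcal M$ is thus a continuous martingale whose quadratic variation at $\tau_k$ is $O(\sqrt{\tau_k})$. Time change and the law of the iterated logarithm give $|\mathcal M_{\tau_k}|^2=O(\sqrt{\tau_k}\log\log\tau_k)$.

This gives the stated rate for $\widehat B_k-B$, and Lemma 3(c) extends it to $\mu_k-\theta$. By (13), $L_T=O(\sqrt T\log\log T)$. The stochastic integral in (4) has quadratic variation at most $CL_T$ by Lemma 10, so it is $O(1+L_T)$. The terminal terms are $O(T^\epsilon)$ for every $\epsilon>0$. ∎

## 6. Minimax Lower Bounds

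The policy $u=K(\theta_0)x$ has zero regret at $\theta_0$, so a lower bound must involve a neighborhood. Fix $\theta_0\in\mathcal S$ and nonincreasing radii with $r_T\to0$ and $T^{1/4}r_T\to\infty$. Let $\mathcal B_T=\{\theta:|\theta-\theta_0|\le r_T\}$. The policies below may know $\theta_0$ and the radii.

**Theorem 3 (Sharp Lower Bounds).**

*(i) If the policy may depend on $T$, then*
$$\lim_{T\to\infty}\ \inf_\pi\ \sup_{\theta\in\mathcal B_T}\frac{\mathcal R_T(\pi,\theta)}{\sqrt T}=2\,\mathcal H(\theta_0).$$

*(ii) Every single policy $\pi$ on $[0,\infty)$ satisfies*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal B_T}\frac{\mathcal R_T(\pi,\theta)}{\sqrt T}\ge\frac{3}{\sqrt2}\,\mathcal H(\theta_0).$$

Since $3/\sqrt2>2$, the optimal constant requires knowledge of the horizon. Among policies without that knowledge, horizon-free TS is within a factor $4/3$ of the best.

**Remark.** If $\Theta$ is the closure of its interior, then Theorems 2(i) and 3(i) and the continuity of $\mathcal H$ give the global minimax value:
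$$\inf_\pi\sup_{\theta\in\Theta}\mathcal R_T(\pi,\theta)=(2+o(1))\sqrt T\,\max_{\theta\in\Theta}\mathcal H(\theta).$$

### 6.1. Proof of Theorem 3

Take $\Theta$ to be a small closed ball around $\theta_0$. Write $P_0,\Gamma_0,c_0,\mathcal H_0$ for the values at $\theta_0$. Draw $\theta$ from the smooth prior $\rho_T$ on $\mathcal B_T$ defined in Appendix C. Expectations now include this draw.

Let $G(t),\bar K(t),\Omega(t)$ be the matrices $G,\bar K,\Omega^+$ of Lemma 9, for the interval $[0,t]$ and $\Omega=0$. So $\bar K(t)$ is the regularized regression coefficient of the actions on the states, and $\operatorname{tr}\Omega(t)$ is the residual of that regression. Define
$$\eta(t)=t^{1/4}\big(\bar K(t)-K(\theta)\big)\Gamma_0^{1/2},\qquad\omega(t)=t^{-1/2}\operatorname{tr}\Omega(t). \tag{17}$$

Suppose $t/T$ has a positive limit and $\mathbb EL_t\le(a+o(1))\sqrt t$. Lemma 7 shows that $G(t)/t\to\Gamma_0$ in probability and that $(\eta(t),\omega(t))$ is tight. It also shows that limits in law satisfy
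$$\mathbb E\omega+\mathbb E|\eta|^2\le a,\qquad\mathbb E\omega\cdot\mathbb E|X|^2\ge\mathcal H_0^2. \tag{18}$$
Here $X$ is any square-integrable limit, taken jointly with $\omega$, of $t^{1/4}(\widehat K-K(\theta))\Gamma_0^{1/2}$, for an estimator $\widehat K$ based on the data up to time $t$.

For (i), the upper bound follows from Theorem 2(i). Conversely, suppose that along a sequence of horizons some policies satisfy $\sup_{\mathcal B_T}\mathcal R_T\le a\sqrt T$. Lemma 6 gives $\mathbb EL_t\le(a+o(1))\sqrt t$ for $t=T-\sqrt T$. Pass to a convergent subsequence and take $\widehat K=\bar K(t)$, so that $X=\eta$. Then (18) gives
$$a\ge2\sqrt{\mathbb E\omega\cdot\mathbb E|\eta|^2}\ge2\mathcal H_0.$$

For (ii), suppose one policy satisfies $\sup_{\mathcal B_T}\mathcal R_T\le a\sqrt T$ for all large $T$. Fix $b>1$ and an integer $N$, and set $t_k=b^{k-N}T/2$ for $0\le k\le N$. Since the balls are nested, Lemma 6 with horizon $t_k+\sqrt{t_k}$ gives $\mathbb EL_{t_k}\le(a+o(1))\sqrt{t_k}$. Along a subsequence, the pairs $(\eta(t_k),\omega(t_k))$ converge jointly in law to pairs $(\eta_k,\omega_k)$.

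The additional constraint is that moving $\bar K$ increases $\Omega$. For $s<t$, put $\Delta=\bar K(t)-\bar K(s)$. Apply (24) with $K'=\bar K(t)$ on $[0,t]$ and on $[0,s]$ to get
$$\operatorname{tr}\Omega(t)-\operatorname{tr}\Omega(s)=\operatorname{tr}\big(\Delta G(s)\Delta^\top\big)+\int_s^t|u_r-\bar K(t)x_r|^2dr.$$
Moreover, $\int_s^t(u_r-\bar K(t)x_r)x_r^\top dr=\Delta G(s)$. Projecting onto the coordinates of $x$ in $L^2[s,t]$, we find that the integral of the square is at least
$$\operatorname{tr}\big(\Delta G(s)(G(t)-G(s))^{-1}G(s)\Delta^\top\big).$$
For $s=t_{k-1}$ and $t=t_k$, the increase in $\operatorname{tr}\Omega$ is therefore at least $(1-o_{\mathbb P}(1))\frac{st}{t-s}|\Delta\Gamma_0^{1/2}|^2$. Dividing by $\sqrt t$ and passing to the limit gives
$$|d_k|^2\le(b-1)\big(\omega_k-b^{-1/2}\omega_{k-1}\big),\qquad\text{where }d_k=\eta_k-b^{1/4}\eta_{k-1}. \tag{19}$$

Now use the extrapolated estimator
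$$\widehat K=\bar K(t_k)+\lambda\big(\bar K(t_k)-\bar K(t_{k-1})\big),\qquad\lambda=\frac{2}{5(b-1)}.$$
Its limiting error is $X=\eta_k+\lambda d_k$, and
$$|X|^2=|\eta_k|^2+\lambda\big(|\eta_k|^2-b^{1/2}|\eta_{k-1}|^2\big)+(\lambda+\lambda^2)|d_k|^2.$$
Let $\bar y$ and $\bar\omega$ be the averages of $\mathbb E|\eta_k|^2$ and $\mathbb E\omega_k$ over $1\le k\le N$. By (18), $\bar y+\bar\omega\le a$, and shifting $k$ by one changes either average by at most $a/N$. Average the inequalities $\mathcal H_0^2/\mathbb E\omega_k\le\mathbb E|X|^2$, and use (19) and Jensen's inequality:
$$\frac{\mathcal H_0^2}{\bar\omega}\le\big(1-\lambda(b^{1/2}-1)\big)\bar y+(\lambda+\lambda^2)(b-1)(1-b^{-1/2})\,\bar\omega+\frac{C_{a,b}}N.$$

Let $N\to\infty$ and then $b\downarrow1$, along sequences on which $(\bar y,\bar\omega)$ converges. The two coefficients tend to $4/5$ and $2/25$. Hence
$$\mathcal H_0^2\le\bar\omega\Big(\frac45\bar y+\frac2{25}\bar\omega\Big)\le\bar\omega\Big(\frac45a-\frac{18}{25}\bar\omega\Big)\le\frac29a^2,$$
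which gives $a\ge3\mathcal H_0/\sqrt2$. ∎

## 7. Concluding Remarks

The local minimax cost of learning to control a linear diffusion is asymptotically $2q\sqrt{T\operatorname{tr}(P\Gamma P\Sigma_W)}$. A Thompson sampling policy attains it on every stabilizable system, with no prior information about the drift. Without the horizon, the cost is strictly larger.

Several questions remain. The best horizon-free constant lies between $3/\sqrt2$ and $2\sqrt2$, and we have not determined it. We have also not computed the constant for TS without the reset in (9), where movements of the posterior mean supply additional information. Finally, our switching rule is designed for generality, and useful finite-time bounds would require a faster search for a stabilizer.

## Organization of Appendices

Appendices A, B, and C contain the lemmas for Theorems 1, 2, and 3, respectively. Appendix D collects standard identities, whose proofs do not depend on the other results.

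## Appendix A. Auxiliary Lemmas in the Proof of Theorem 1

### A.1. Pathwise response to the noise

**Lemma 1.** *Let $\xi_m=|w_m|+\sup_{0\le t\le1}|W_{m+t}-W_m|$ and $Z=1+\sup_m\xi_m/\sqrt{\ell_m}$. Then $\mathbb P(Z>y)\le Ce^{-y^2/C}$, and (6) holds.*

*Suppose further that, for $s\le i<m$, we have $|K_i|\le C$ and $(A+BK_i)^\top S+S(A+BK_i)\preceq-I/C$, where $I/C\preceq S\preceq CI$. Then (7) holds.*

**Proof.** Since $\mathbb P(\xi_m>y\sqrt{\ell_m})\le C(m+3)^{-y^2/C}$, a union bound gives the tail estimate. Gronwall's inequality on one slot gives (6).

Applied with zero initial state, the same inequality shows that $|x_{i+1}-e^{A+BK_i}x_i|\le CZ\sqrt{\ell_i}$ for bounded gains. Each $e^{A+BK_i}$ contracts the norm $|S^{1/2}\cdot|$ by a factor $e^{-1/C}$. Summing a geometric series proves (7). ∎

### A.2. Excitation by the dither

**Lemma 2.** *Part (ii) of Theorem 1 holds.*

**Proof.** By the bound $j\le CZ$ in Subsection 4.1, w.o.p. we have $|K_m|\le\sqrt{\ell_m}$ for all $n\le m\le3n$. Fix a slot $m$ in this range. Condition on the history up to and including the choice of $K_m$, and suppose $|K_m|\le\sqrt{\ell_m}$.

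For $t\in[m+\frac12,m+1)$, the conditionally centered state and action are
$$\tilde x=y+H\sigma_mw_m,\qquad\tilde u=K_m\tilde x+\sigma_mw_m,$$
where
$$y=\int_m^te^{(A+BK_m)(t-s)}dW_s,\qquad H=\int_m^te^{(A+BK_m)(t-s)}B\,ds.$$
The vector $y$ is independent of $w_m$, with covariance at least $e^{-C\sqrt{\ell_n}}I$. The linear map $(y,\sigma_mw_m)\mapsto(\tilde x,\tilde u)$ has an inverse of norm at most $e^{C\sqrt{\ell_n}}$. So $z_t$ is conditionally Gaussian with covariance at least $\lambda I$, where $\lambda=n^{-3/5}e^{-C\sqrt{\ell_n}}$.

For a unit vector $g$, the event $(g^\top z_t)^2\ge\lambda/16$ thus has conditional probability at least $3/4$. The time spent in this event during the slot lies in $[0,1]$ and has conditional mean at least $3/8$. By Azuma's inequality, on the event that the gain bounds hold,
$$\int_n^{n+h}(g^\top z_t)^2dt\ge h\lambda/64,$$
except with probability $e^{-h/C}$.

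Take a union bound over an $n^{-3}$-net of the unit sphere, which has polynomial size. By part (i), the Gram matrix has norm at most $n^2$ w.o.p. Its smallest eigenvalue is therefore at least $h\lambda/64-2/n$ w.o.p. Since $(h\lambda)^{-1}\prec n^{-2/5}$, the claim follows. ∎

## Appendix B. Lemmas in the Proof of Theorem 2

In episode $k$, write $\tau=\tau_k$ and $\varepsilon=\tau^{-1/5}$. Let $G_k,\bar K_k$ be the matrices of Lemma 9 for this episode, with $\Omega=\Omega_k$. Then $V=V_{k+1}$ and $\Omega^+=\Omega_{k+1}$, so $I\preceq\Omega_k\preceq\Omega_{k+1}$. Finitely many initial episodes can always be absorbed into the constants.

Write the last $q$ columns of $\Xi_nV_k^{-1/2}$ as $\Psi_n\Omega_k^{-1/2}$. Given the history before episode $k$ and the entire path of $W$, the variables $\Psi_n$ and $w_n$ of that episode are independent and standard Gaussian.

### B.1. First-order form of the control action

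**Lemma 3.** *For every slot $n$ of episode $k$ and every $t\in[n,n+1)$:*

*(a) $\Omega_k^{-1}\prec\varepsilon^2$, $\ \mu_k-\theta\prec\varepsilon$, and $x_t-x_t^*\prec\varepsilon$.*

*(b) $G_k=h_k\Gamma+O_\prec(\tau^{4/5})$ and $G_k^{-1}\prec\tau^{-1}$.*

*(c) If $E=\mu_k-\theta$ or $E=\widehat\theta_n-\theta$, then $E=E_B[-K,I]+O_\prec(\varepsilon^2)$.*

*(d) $v_t=N_nx_t^*+\sigma_nw_n+O_\prec(\varepsilon^2)$, where $N_n=-\sqrt{\gamma_k}\,\Omega_k^{-1/2}\Psi_n^\top P\prec\varepsilon$.*

**Proof.** Substituting (1) into (9) gives
$$(\mu_{k+1}-\theta)V_{k+1}=[-A,M_k]+\int_kdW_t\,z_t^\top. \tag{20}$$
Let $U=I+\int_kz_tz_t^\top dt$, so that $U\preceq V_{k+1}$. For each coordinate $W^i$ of the noise,
$$\mathbb E\exp\Big(\tfrac12\Big|U^{-1/2}\int_kz_t\,dW_t^i\Big|^2-\tfrac12\log\det U\Big)\le1. \tag{21}$$
This is the method of mixtures (Abbasi-Yadkori et al. 2011; FSB, Lemma 9). It follows by averaging the exponential supermartingale of $\int g^\top z_t\,dW_t^i$ over a standard Gaussian $g$.

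By Theorem 1(i), $\log\det U\prec1$. So (21) implies $\big(\int_kdW_tz_t^\top\big)V_{k+1}^{-1/2}\prec1$.

Let $\beta_k=|(\mu_k-\theta)V_k^{1/2}|$. By (23), $|M_k\Omega_k^{-1/2}|\le\beta_k$. Since $V_{k+1}\succeq\operatorname{diag}(I,\Omega_k)$, equation (20) gives $\beta_{k+1}\le\beta_k+O_\prec(1)$. There are $O(\log^2\tau)$ episodes, and $\gamma_k\le\ell_\tau$. Thus, for both choices of $E$ in (c),
$$EV_k^{1/2}\prec1. \tag{22}$$

Theorem 1(ii), applied to the previous episode, gives $V_k^{-1}\prec\varepsilon^2$. Hence $\Omega_k^{-1}\prec\varepsilon^2$ and $E\prec\varepsilon$. These bounds hold in all episodes. By Lemma 8 and a union bound, the hypothesis of Theorem 1(iii) holds w.o.p., and so $K_n=K(\widehat\theta_n)$ w.o.p.

It follows that $u_t-Kx_t\prec t^{-1/5}$ for all $t$. Lemma 10(b) then gives $x_t-x_t^*\prec\varepsilon$, which proves (a). Lemma 10(c) now gives the expansion of $G_k$. In particular, $G_k\succeq h_k\Gamma/2$ w.o.p., which proves (b).

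By (25), $\bar K_k-K\prec\varepsilon$. Apply (23) to episode $k-1$, and use (22) and (b), to get $E_A+E_B\bar K_{k-1}\prec\tau^{-1/2}$. Therefore $E_A+E_BK\prec\varepsilon^2$, which is (c).

Finally, Lemma 8 with $E=\widehat\theta_n-\theta$ gives
$$K_n=K-E_B^\top P+O_\prec(\varepsilon^2)=K_k^\circ+N_n+O_\prec(\varepsilon^2).$$
Together with (a), this proves (d). ∎

### B.2. Evolution over one episode

**Lemma 4.** *We have*
$$\begin{aligned}
\Omega_{k+1}-\Omega_k&=\int_kv_tv_t^\top dt+O_\prec(\tau^{1/5})=c\gamma_kh_k\Omega_k^{-1}+O_\prec(\tau^{2/5}),\\
M_{k+1}-M_k&=\int_kdW_t\,v_t^\top+O_\prec(\tau^{1/10}),\\
L_{\tau_{k+1}}-L_{\tau_k}&=\operatorname{tr}(\Omega_{k+1}-\Omega_k)+h_k\big|\Gamma^{1/2}P(\widehat B_k-B)\big|^2+O_\prec(\tau^{2/5}).
\end{aligned}$$

**Proof.** Condition on the history before the episode and on $W$, which determines $x^*$. By Burkholder's inequality, a sum of at most $2\tau$ conditionally independent centered terms, each $O_\prec(b)$, is $O_\prec(\tau^{1/2}b)$. Thus Lemma 3 gives
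$$\int_kv_tx_t^\top dt=\sum_n\int_n^{n+1}(N_nx_t^*+\sigma_nw_n)x_t^{*\top}dt+O_\prec(\tau\varepsilon^2)\prec\tau^{3/5}.$$
By (25), $\bar K_k-K_k^\circ\prec\tau^{-2/5}$. Then (24) with $K'=K_k^\circ$ gives the first expression for $\Omega_{k+1}-\Omega_k$.

Since $\sigma_n^2\le\varepsilon^3$, Lemma 3(d) also gives
$$v_tv_t^\top=N_nx_t^*x_t^{*\top}N_n^\top+\sigma_n\big(N_nx_t^*w_n^\top+w_nx_t^{*\top}N_n^\top\big)+O_\prec(\varepsilon^3).$$
The first term has conditional mean $\gamma_k|Px_t^*|^2\Omega_k^{-1}$, and the second is centered. Over the episode, their fluctuations total $O_\prec(\tau^{1/10})$, and the remainders total $O_\prec(\tau^{2/5})$. Lemma 10(c) gives $\int_k|Px_t^*|^2dt=ch_k+O_\prec(\tau^{1/2})$. This proves the second expression.

Next, multiply (20) on the right by $[-\bar K_k,I]^\top$ and use (25):
$$M_{k+1}=M_k+A\bar K_k^\top+\int_kdW_tv_t^\top-\Big(\int_kdW_tx_t^\top\Big)(\bar K_k-K_k^\circ)^\top.$$
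We have $A\bar K_k^\top\prec1$. By the Burkholder–Davis–Gundy inequality, the last term is $O_\prec(\tau^{1/2-2/5})$.

Finally, write $u_t-Kx_t=v_t+\Delta x_t$, with $\Delta=K_k^\circ-K\prec\varepsilon$, and expand the square. The cross term integrates to $O_\prec(\varepsilon\tau^{3/5})=O_\prec(\tau^{2/5})$. By Lemma 3(b),
$$\int_k|\Delta x_t|^2dt=h_k|\Delta\Gamma^{1/2}|^2+O_\prec(\tau^{2/5}).$$
This proves the last identity. ∎

### B.3. Growth of the posterior precision

**Lemma 5.** *Under (11), relation (14) holds.*

**Proof.** Put $b_k=c\gamma_kh_k$, so that $a_{k+1}=\sqrt{a_k^2+2b_k}$. By Lemma 4,
$$\Omega_{k+1}=\Omega_k+b_k\Omega_k^{-1}+R_k,\qquad R_k\prec\tau_k^{2/5}.$$
Let $\lambda_k=\underline\lambda(\Omega_k)$. Since $y+b_k/y\ge\sqrt{y^2+2b_k}$ for $y>0$, we obtain
$$\lambda_{k+1}\ge\sqrt{\lambda_k^2+2b_k}-|R_k|.$$
The map $y\mapsto\sqrt{y^2+2b_k}$ is increasing and $1$-Lipschitz on $[0,\infty)$. By induction,
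$$(a_k-\lambda_k)_+\le\sum_{i<k}|R_i|\prec\tau_k^{2/5}.$$

Since $a_k\ge\sqrt{\tau_k}/C$, it follows that $(\lambda_k^{-1}-a_k^{-1})_+\prec\tau_k^{-3/5}$. Substituting this into the recursion gives
$$\|\Omega_k\|\le\sum_{1\le i<k}\frac{b_i}{a_i}+O_\prec(\tau_k^{2/5}).$$
We have $b_i/a_i=(a_{i+1}-a_i)\frac{a_{i+1}+a_i}{2a_i}$, and $a_{i+1}/a_i\to1$. So the deterministic sum is $(1+o(1))a_k$. The two eigenvalue bounds prove (14). ∎

## Appendix C. Lemmas in the Proof of Theorem 3

### C.1. Removing the terminal cost

**Lemma 6.** *For any policy, any $\theta\in\Theta$, and $t\le T$,*
$$\big(1-e^{-(T-t)/C}\big)\,\mathbb E_\theta L_t\le\mathcal R_T(\pi,\theta)+C.$$

**Proof.** Let $\mathcal J(s)$ be the expected cost up to time $s$. We may assume $\mathcal J(T)<\infty$. By Lemma 10(a),
$$\mathcal J(s)+\mathbb E_\theta[x_s^\top Px_s]\ge\mathbb E_\theta L_s+s\operatorname{tr}P.$$
With $\kappa=\max_\Theta\|P\|/\underline\lambda(Q_x)$, we have $\mathbb E_\theta[x_s^\top Px_s]\le\kappa\mathcal J'(s)$ almost everywhere. Multiply by $\kappa^{-1}e^{-(T-s)/\kappa}$ and integrate over $[0,T]$. Since $L$ is increasing,
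$$\mathcal J(T)\ge\big(1-e^{-(T-t)/\kappa}\big)\mathbb E_\theta L_t+(T-\kappa)\operatorname{tr}P.$$
The expected cost along $x^*$ is at most $T\operatorname{tr}P+x_0^\top Px_0$. Subtracting proves the claim. ∎

### C.2. A van Trees inequality along data-dependent directions

Let $r=r_T/\sqrt{p(p+q)}$, and let $y_i$ run over the entries of $(\theta-\theta_0)/r$. The prior is
$$\rho_T(\theta)\propto\prod_i(1-y_i^2)_+^4.$$
In the interior of its support, directional derivatives satisfy
$$-\partial_E^2\log\rho_T\le|E|^2\,\mathcal I(\theta),\qquad\mathcal I(\theta)=16r^{-2}\sum_i(1-y_i^2)^{-2}.$$
Note that $\mathbb E\mathcal I\le Cr_T^{-2}=o(\sqrt T)$.

The proof below uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). We perform it conditionally on the data, which allows the directions to depend on $\bar K(t)$.

**Lemma 7.** *Let $T\to\infty$ along a sequence, with $\theta\sim\rho_T$ and a policy that may depend on $T$. Suppose $t=t(T)$ is such that $t/T$ has a positive limit and $\mathbb EL_t\le(a+o(1))\sqrt t$.*

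*(a) $G(t)/t\to\Gamma_0$ in probability.*

*(b) The pairs (17) are tight, and each limit satisfies $\mathbb E\omega+\mathbb E|\eta|^2\le a$.*

*(c) Let $\widehat K$ be a function of the seed and the path up to time $t$, and set $X_T=t^{1/4}(\widehat K-K(\theta))\Gamma_0^{1/2}$. If $(X_T,\omega(t))$ converges in law to $(X,\omega)$ and $\mathbb E|X|^2<\infty$, then $\mathbb E\omega\cdot\mathbb E|X|^2\ge q^2c_0$.*

**Proof.** Part (a) follows from Lemma 10(b,c) and the continuity of $\Gamma$. Next, (24) with $K'=K(\theta)$ gives
$$\omega(t)+(1+o_{\mathbb P}(1))|\eta(t)|^2=t^{-1/2}\big(L_t+|K(\theta)|^2\big).$$
Markov's inequality and Fatou's lemma prove (b).

For (c), let $\mathcal D$ denote the seed and the path up to time $t$. Apply Girsanov's theorem, localized at the times when $\int|z_s|^2ds$ reaches an integer (Liptser and Shiryaev 2001, Chapter 7). Relative to the law under which $x$ is a Wiener process independent of the seed, the likelihood on $\{\int_0^t|z_s|^2ds<\infty\}$ is
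$$\exp\Big(\int_0^t(\theta z_s)^\top dx_s-\frac12\int_0^t|\theta z_s|^2ds\Big).$$
The posterior density $\nu$ is thus twice continuously differentiable and compactly supported.

For a $\mathcal D$-measurable direction $E$, put $s_E=-\partial_E\log\nu$. For smooth $f$, we have $\int\partial_E(f\nu)=0$ and $\int\partial_E^2\nu=0$. These identities give
$$\mathbb E[fs_E\mid\mathcal D]=\mathbb E[\partial_Ef\mid\mathcal D],$$
$$\mathbb E[s_E^2\mid\mathcal D]=\mathbb E[-\partial_E^2\log\nu\mid\mathcal D]\le\int_0^t|Ez_s|^2ds+|E|^2\,\mathbb E[\mathcal I\mid\mathcal D].$$

Let $\Pi=P_0\Gamma_0^{1/2}$, so that $|\Pi|^2=c_0$. With standard basis vectors $e_i\in\mathbb R^q$ and $e_j\in\mathbb R^p$, use the $qp$ directions
$$E^{ij}=\Pi e_je_i^\top[-\bar K(t),I].$$
By (24) with $K'=\bar K(t)$,
$$\sum_{i,j}\int_0^t|E^{ij}z_s|^2ds=c_0\int_0^t|u_s-\bar K(t)x_s|^2ds\le c_0\sqrt t\,\omega(t).$$

Fix $m\ge1$, and define the $\mathcal D$-measurable event
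$$\mathcal A=\big\{|\bar K(t)-K(\theta_0)|\le\sqrt{r_T},\ \ \omega(t)\le m\big\}.$$
By (b), its first condition holds with probability tending to one. On $\mathcal A$, the directions are bounded, and $E_A^{ij}+E_B^{ij}K(\theta)=o(1)$ uniformly over $\mathcal B_T$. So Lemma 8 gives, uniformly on $\mathcal A$,
$$t^{-1/4}\partial_{E^{ij}}X_T=e_ie_j^\top\Pi^\top\Pi+o(1).$$
Taking the $(i,j)$ entry and summing over $i,j$ yields $qc_0+o(1)$.

Let $\psi(X)=X\chi(|X|/m)$, where $\chi$ is a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. The derivative of $\psi$ is bounded uniformly in $m$. Apply the first posterior identity to $f=\psi_{ij}(X_T)$ and $E=E^{ij}$. Sum over $i,j$, multiply by $t^{-1/4}\mathbf 1_{\mathcal A}$, and take expectations. The Cauchy–Schwarz inequality gives
$$qc_0-o(1)-C\,\mathbb P\big(\mathcal A^c\cup\{|X_T|\ge m\}\big)\le\big(\mathbb E\min\{|X_T|^2,4m^2\}\big)^{1/2}\big(c_0\,\mathbb E\min\{\omega(t),m\}+o(1)\big)^{1/2}.$$
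The term involving $\mathcal I$ is included in the last $o(1)$. Let $T\to\infty$, using the portmanteau theorem, and then let $m\to\infty$. We obtain $qc_0\le(c_0\,\mathbb E\omega\cdot\mathbb E|X|^2)^{1/2}$. ∎

## Appendix D. Further Auxiliary Lemmas

### D.1. Sensitivity of the optimal gain

The derivative below also appears in Lemma 6 of FSB.

**Lemma 8.** *The maps $P,K,\Gamma$ are smooth on $\mathcal S$. For $\theta\in\Theta$,*
$$|\partial_EK+E_B^\top P|\le C|E_A+E_BK|.$$
*Consequently, for $|E|\le1/C$,*
$$|K(\theta+E)-K+E_B^\top P|\le C|E_A+E_BK|+C|E|^2.$$

**Proof.** Since $D$ is stable, the Lyapunov operators $Y\mapsto D^\top Y+YD$ and $Y\mapsto DY+YD^\top$ are invertible. Smoothness follows from the implicit function theorem. Differentiating (2) gives
$$D^\top\partial_EP+(\partial_EP)D=-(E_A+E_BK)^\top P-P(E_A+E_BK).$$
Also, $\partial_EK=-E_B^\top P-B^\top\partial_EP$. Compactness and Taylor's formula finish the proof. ∎

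### D.2. Regression of the actions on the states

**Lemma 9.** *Fix a time interval and a $q\times q$ matrix $\Omega\succeq0$. With all integrals over that interval, set*
$$V=\operatorname{diag}(I,\Omega)+\int zz^\top,\qquad G=I+\int xx^\top,$$
$$\bar K=\Big(\int ux^\top\Big)G^{-1},\qquad\Omega^+=\Omega+\int uu^\top-\bar KG\bar K^\top.$$
*For every $E$ with $p+q$ columns and every gain $K'$,*
$$EVE^\top=(E_A+E_B\bar K)G(E_A+E_B\bar K)^\top+E_B\Omega^+E_B^\top, \tag{23}$$
$$K'K'^\top+\Omega+\int(u-K'x)(u-K'x)^\top=(\bar K-K')G(\bar K-K')^\top+\Omega^+, \tag{24}$$
$$V[-\bar K,I]^\top=[0,\Omega^+]^\top,\qquad\bar K-K'=\Big(\int(u-K'x)x^\top-K'\Big)G^{-1}. \tag{25}$$
*Moreover, $\Omega^+\succeq\Omega$. If $V$ is invertible, the lower right block of $V^{-1}$ is $(\Omega^+)^{-1}$.*

**Proof.** Comparing blocks shows that
$$V=[I,\bar K^\top]^\top G\,[I,\bar K^\top]+\operatorname{diag}(0,\Omega^+).$$
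This gives (23), the first identity in (25), and the claim about $V^{-1}$. Taking $E=[-K',I]$ gives (24), and then $K'=\bar K$ gives $\Omega^+\succeq\Omega$. The second identity in (25) rearranges the definition of $\bar K$. ∎

### D.3. Comparison with the optimal trajectory

**Lemma 10.** *Let $\theta\in\Theta$, and consider any policy.*

*(a) The cost up to time $t$ equals*
$$L_t+t\operatorname{tr}P+x_0^\top Px_0-x_t^\top Px_t+2\int_0^tx_s^\top P\,dW_s.$$

*(b) We have $x_t-x_t^*=\int_0^te^{D(t-s)}B(u_s-Kx_s)\,ds$, and $\int_0^t|x_s-x_s^*|^2ds\le CL_t$.*

*(c) We have $\sup_{s\le t}|x_s^*|\prec1$, and $\int_s^tx_r^*x_r^{*\top}dr=(t-s)\Gamma+O_\prec(t^{1/2})$ for $s\le t$.*

**Proof.** For (a), apply Itô's formula to $x^\top Px$ and use (2). For (b), subtract the two state equations. Then use $\|e^{Dt}\|\le Ce^{-t/C}$ and Young's convolution inequality.

The first claim in (c) follows from the argument of Lemma 1, with the constant gain $K$ and no dither. For the second, let $Y=\int_s^tx_r^*x_r^{*\top}dr-(t-s)\Gamma$. Itô's formula gives
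$$DY+YD^\top=x_t^*x_t^{*\top}-x_s^*x_s^{*\top}-\int_s^t\big(x_r^*\,dW_r^\top+dW_r\,x_r^{*\top}\big).$$
The right side is $O_\prec(t^{1/2})$ by the Burkholder–Davis–Gundy inequality. Inverting the Lyapunov operator proves the claim. ∎
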